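\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\Hn}{\mathcal H^{N-1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title[Prescribing the edges of denoised images]{Prescribing when edges appear and disappear in total variation denoising in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In dimension one, the jump set of the solution of the total variation denoising problem shrinks as the regularization parameter grows. We show that this fails in every bounded Lipschitz domain of dimension $N\ge2$, which answers a question of Jalalzai. Given finitely many disjoint smooth closed edges, we construct a piecewise smooth image for which each edge is visible exactly on a prescribed set of parameters. The only conditions are that these sets be open, be bounded and contain an interval $(0,a)$. On a compact range of parameters, and outside a set of small measure, the gray levels between the edges can be prescribed if and only if they are differences of convex functions and no jump changes sign. For $N\le7$ we also find, uniformly close to any nonconstant continuous image, an image whose jump sets are incomparable for an open dense set of pairs of small parameters.
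\end{abstract}

\maketitle

\section{Introduction}

A denoising method has to remove the oscillations of an acquired image $f$ while keeping the contours of the objects it shows. In the model of Rudin, Osher and Fatemi \cite{ROF}, the restored image $u^\alpha$ is the solution of
\begin{equation}\label{eq:rof}
\min_{u\in BV(\Om)}\ \alpha|Du|(\Om)+\frac12\|u-f\|_{L^2(\Om)}^2\,,
\end{equation}
where $\Om\subset\R^N$, and the contours are represented by the jump set $J_{u^\alpha}$. As $\alpha$ grows from $0$ to $\infty$, the solution passes from $f$ to a constant. It is therefore natural to regard $\alpha$ as a scale, and to expect that an edge which has been erased stays erased, that is,
\begin{equation}\label{eq:mono}
J_{u^\beta}\subset J_{u^\alpha}\qquad\text{for }0<\alpha<\beta\,.
\end{equation}

Several results point in this direction. In dimension one, Cristoferi \cite[Theorem 5.3]{Cri} obtained \eqref{eq:mono} for piecewise constant data and every $L^p$ fidelity term with $p>1$, and based on it a method for computing the solutions exactly. The discrete quadratic case appears in \cite{FHHT}. For one dimensional $BV$ data, \eqref{eq:mono} follows from \cite{BCNO,CJN}, and Cristoferi, Ferreira, Fonseca and Iglesias \cite{CFFI} proved it, together with the monotonicity of the jump amplitudes, for a larger class of signals. In every dimension one has $J_{u^\alpha}\subset J_f$ for bounded $BV$ data (see \cite{CCN1,ChaLas}), and the analogue of \eqref{eq:mono} holds for the total variation flow (see \cite{CCN1,CJN}). Jalalzai proved \eqref{eq:mono} for radial data in \cite{Jal2}, and posed the general case as an open problem in \cite[Section 6]{Jal1}.

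\medskip

In this paper we show that \eqref{eq:mono} is false in every bounded Lipschitz domain of dimension $N\geq2$, and that very little of the one dimensional picture survives. Fix open sets $D_1,\dots,D_k\Subset\Om$ whose boundaries $\Gamma_1,\dots,\Gamma_k$ are smooth, connected and pairwise disjoint, and let $\Gamma$ be the union of these boundaries. We prove three results.

The first one concerns the edges (Theorem \ref{thm:edges}). Given sets $U_1,\dots,U_k\subset(0,\infty)$, there is a piecewise smooth image $f$ with $J_f=\Gamma$ and
\[
J_{u^\alpha}=\bigcup_{i\,:\,\alpha\in U_i}\Gamma_i\qquad\text{for every }\alpha>0
\]
\emph{if and only if} each $U_i$ is open, is bounded and contains an interval $(0,a)$. If the $U_i$ have finitely many components, the same behavior along $\Gamma$ is produced by a piecewise constant image with additional edges. For sets $D_i$ with disjoint closures, we obtain this behavior along $\Gamma$ for every $L^p$ fidelity term with $p>1$ (Corollary \ref{cor:p}). So the theorem of \cite{Cri} has no counterpart for any $N\ge2$ and any $p>1$.

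The second one concerns the gray levels (Theorem \ref{thm:levels}). Let $\alpha$ vary in a compact interval $I\subset(0,\infty)$, and consider the family
\begin{equation}\label{eq:w}
w^\alpha:=h_0(\alpha)+\sum_{i=1}^k h_i(\alpha)\chi_{D_i}\,.
\end{equation}
There is a single bounded image $f$ such that $u^\alpha=w^\alpha$ outside a fixed compact subset of $\Om\setminus\Gamma$, for all $\alpha\in I$, \emph{if and only if} every $h_i$ is a difference of Lipschitz convex functions and none of $h_1,\dots,h_k$ changes sign. The compact set can have arbitrarily small measure. As a consequence, any continuous function on $\overline\Om\times I$ is approximated, uniformly outside a subset of $\Om$ of small measure, by the solutions $u^\alpha$ for one piecewise constant image (Corollary \ref{cor:movie}).

The images in these two results contain small spots of high contrast. The third result shows that the failure of \eqref{eq:mono} does not need them (Theorem \ref{thm:nowhere}). Let $N\le7$, and take any continuous image whose solution at some parameter $\bar\alpha$ is not constant. After an arbitrarily small uniform perturbation, neither of $J_{u^\alpha}$ and $J_{u^\beta}$ contains the other, for an open dense set of pairs $(\alpha,\beta)\in(0,\bar\alpha)^2$.

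\medskip

Here is the idea of the main construction. It is not hard to make $w^\alpha$ the solution for a datum that depends on $\alpha$. The difficulty is to remove this dependence exactly, for a continuum of parameters at once. Consider a radial peak standing on a flat zone. As $\alpha$ grows the peak is eroded, and the mass it loses is passed to the flat zone. For $N\ge2$ the rate of erosion depends on the radius of the foot of the peak. The remaining mass is then a kind of Legendre transform of the profile of the peak, and this transform can be inverted. A peak and a pit placed next to each other thus exchange with their surroundings a mass that is a prescribed difference of convex functions of $\alpha$. We put one such pair in each cube of a fine grid, and we verify the Euler--Lagrange equation by constructing the dual vector field.

Failures of monotonicity were known in other settings. Kirisits, Scherzer and Setterqvist \cite{KSS} gave examples on a graph, where even the inclusion $J_{u^\alpha}\subset J_f$ is lost. Bento, Furmaniak and Ray \cite{BFR} showed that neighboring values can merge and split many times on a weighted chain. For problem \eqref{eq:rof} itself, Jalalzai \cite{Jal2} deduced from an example of Allard \cite{All} that the flat zones need not be monotone in $\alpha$. We know of no earlier counterexample to \eqref{eq:mono}. Our radial solutions are a version of the taut string construction (see \cite{Gra}, and \cite{Jal2} for the radial dual problem). The use of many small inclusions to produce a new term in an equation is familiar from homogenization (see \cite{CioMur}), although here we do not pass to the limit.

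\medskip

Section 2 collects notation and known results. In Section 3 we find the constraints that all solutions obey. Section 4 treats peaks and pits, and Section 5 assembles them. The characterizations of the edges and of the gray levels are proved in Section 6, and Section 7 deals with perturbations of continuous images.

\section{Preliminaries}

Throughout the paper $N\ge2$, and $\Om\subset\R^N$ is a bounded connected open set with Lipschitz boundary. We refer to \cite{AFP} for functions of bounded variation. We write $P(E)$ for the perimeter of $E$ in $\Om$, and $\partial^*E$ for its reduced boundary in $\Om$. Relations between jump sets are understood up to $\Hn$-negligible sets, and relations between functions are understood almost everywhere.

For $f\in L^\infty(\Om)$ we denote by $u^\alpha=u^\alpha[f]$ the unique solution of \eqref{eq:rof}, and we set
\[
\kappa^\alpha=\kappa^\alpha[f]:=\frac{f-u^\alpha}{\alpha}\,.
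\]
The following facts are standard (see \cite{Intro}).

\begin{proposition}\label{prop:std}
Let $f,g\in L^\infty(\Om)$.
\begin{itemize}
\item[(i)] A function $u\in BV(\Om)\cap L^2(\Om)$ equals $u^\alpha[f]$ if and only if $\kappa:=(f-u)/\alpha$ satisfies
\begin{equation}\label{eq:EL}
\int_\Om\kappa v\le|Dv|(\Om)\quad\text{for all }v\in BV(\Om)\cap L^2(\Om)\,,
\end{equation}
with equality for $v=u$.
\item[(ii)] Every superlevel set $E=\{u^\alpha>t\}$ satisfies $\int_E\kappa^\alpha=P(E)$.
\item[(iii)] $\|u^\alpha[f]-u^\alpha[g]\|_\infty\le\|f-g\|_\infty$. In particular, $\|u^\alpha\|_\infty\le\|f\|_\infty$.
\item[(iv)] The function $\alpha\mapsto|Du^\alpha|(\Om)$ is nonincreasing.
\end{itemize}
\end{proposition}

The next result goes back to \cite{CCN1}. We use it in the form of \cite[Theorem 3.1]{ChaLas}.

\begin{theorem}\label{thm:jump}
Let $f\in BV(\Om)\cap L^\infty(\Om)$ and $u=u^\alpha[f]$. Then
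\[
(u^+-u^-)^2\le(f^+-f^-)(u^+-u^-)\qquad\Hn\text{-a.e. on }J_u\,,
\]
where the traces of $u$ and $f$ are taken with the same orientation. In particular, $J_u\subset J_f$.
\end{theorem}

Two regularity results will be needed, only in Section 7. The first follows from the density estimates for almost minimizers of the perimeter (see \cite[Chapter 21]{Mag}), and the second is proved in \cite{CCN2}.

\begin{theorem}\label{thm:reg}
Let $f\in L^\infty(\Om)$.
\begin{itemize}
\item[(i)] Every superlevel set of $u^\alpha$ has a representative $E$ with $\Hn(\Om\cap\partial E)<\infty$.
\item[(ii)] If $N\le7$ and $f$ is locally Lipschitz in an open subset of $\Om$, then $u^\alpha$ is locally Lipschitz in that subset.
\end{itemize}
\end{theorem}

Bogovski\u\i's theorem (see \cite[Section III.3]{Gal}), Morrey's embedding and a rescaling give the following statement.

\begin{theorem}\label{thm:bog}
Let $A\subset\R^N$ be a bounded connected Lipschitz open set and let $\e>0$. For every $g\in L^\infty(\e A)$ with zero mean there is $y\in W^{1,2N}_0(\e A;\R^N)$ with $\dv y=g$ and $\|y\|_\infty\le C_A\,\e\|g\|_\infty$.
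\end{theorem}

We denote by $\mathcal X$ the space of fields in $W_0^{1,2N}(\Om;\R^N)$ with bounded divergence. These fields are continuous on $\overline\Om$ and vanish on $\partial\Om$. By approximation with test fields, $\int_\Om\xi\cdot Dv=-\int_\Om v\dv\xi$ for all $\xi\in\mathcal X$ and $v\in BV(\Om)\cap L^\infty(\Om)$.

\begin{definition}
A field $\xi\in\mathcal X$ is an \emph{$\alpha$-calibration} of $v\in BV(\Om)\cap L^\infty(\Om)$ if $|\xi|\le\alpha$ in $\Om$ and $\xi\cdot Dv=\alpha|Dv|$ as measures.
\end{definition}

\begin{definition}
A function on a compact interval is \emph{DC} if it is the difference of two Lipschitz convex functions. Equivalently, it is Lipschitz and its derivative has bounded variation. For $b>0$, we denote by $\mathcal D_b$ the space of functions on $(0,\infty)$ that are DC on every compact interval and constant on $[b,\infty)$.
\end{definition}

Piecewise affine functions are always continuous, with finitely many pieces. We fix once and for all nonempty smooth open sets $D_1,\dots,D_k\Subset\Om$ whose boundaries $\Gamma_i$ are connected and pairwise disjoint, and we set $\Gamma:=\bigcup_i\Gamma_i$. The sets $D_i$ may be nested.

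\begin{definition}
A function on $\Om$ is \emph{piecewise continuous} (respectively, \emph{piecewise smooth}) if it has the form $g_0+\sum_ig_i\chi_{D_i}$, with all $g_i$ in $C(\R^N)$ (respectively, in $C^\infty(\R^N)$). It is \emph{piecewise constant} if it takes finitely many values and is locally constant outside a finite union of compact smooth hypersurfaces. This union need not be $\Gamma$.
\end{definition}

\section{General constraints on the solutions}

We begin with a comparison lemma, which will also be our tool for recognizing solutions.

\begin{lemma}\label{lem:comp}
Let $f\in L^\infty(\Om)$ and let $\xi$ be an $\alpha$-calibration of $v$. If $\dv\xi\ge v-f$ on $\{v>-\|f\|_\infty\}$, then $u^\alpha\ge v$. If $\dv\xi\le v-f$ on $\{v<\|f\|_\infty\}$, then $u^\alpha\le v$. In particular, $u^\alpha=v$ if $\dv\xi=v-f$ in $\Om$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first claim. Let $u:=u^\alpha$ and $\varphi:=\max\{v-u,0\}$, which vanishes on $\{v\le-\|f\|_\infty\}$. Since $u+\varphi=\max\{u,v\}$ and $v-\varphi=\min\{u,v\}$, the submodularity of the total variation gives
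\begin{align*}
\alpha|D(u+\varphi)|(\Om)-\alpha|Du|(\Om)&\le\alpha|Dv|(\Om)-\alpha|D(v-\varphi)|(\Om)\\
&\le\int_\Om\xi\cdot D\varphi\le\int_\Om\varphi(f-v)\,.
\end{align*}
Comparing the energies of $u$ and $u+\varphi$, we get
\[
0\le\int_\Om\Bigl[\varphi(f-v)+\varphi(u-f)+\frac{\varphi^2}2\Bigr]=-\frac12\int_\Om\varphi^2\,.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ball}
Let $B\Subset\Om$ be a ball of radius $r$. If $f\ge m$ in $B$, then $u^\alpha\ge m-N\alpha/r$ in $B$. If $f\le m$ in $B$, then $u^\alpha\le m+N\alpha/r$ in $B$.
\end{corollary}

\begin{proof}
For the first claim, let $v$ equal $m-N\alpha/r$ in $B$ and a large negative constant elsewhere. Take $\xi(x):=-\alpha(x-x_0)/r$ in $B$, where $x_0$ is the center, and extend it to a Lipschitz field with compact support in $\Om$ and $|\xi|\le\alpha$. Lemma \ref{lem:comp} applies. The second claim is symmetric.
\end{proof}

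\begin{lemma}\label{lem:cont}
Let $f\in L^\infty(\Om)$. Then
\[
\|u^\alpha-u^\beta\|_\infty\le2\|f\|_\infty\frac{|\alpha-\beta|}{\alpha}\qquad\text{for all }\alpha,\beta>0\,,
\]
and $u^\alpha$ is constant for all large $\alpha$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:std}(i) we have $u^\alpha=u^\beta[g]$, where $g:=u^\alpha+\beta\kappa^\alpha$. Since $f-g=(\alpha-\beta)\kappa^\alpha$, the estimate follows from Proposition \ref{prop:std}(iii). If $\bar f$ is the mean of $f$, Poincar\'e's inequality shows that $(f-\bar f)/\alpha$ satisfies \eqref{eq:EL} for large $\alpha$, and then $u^\alpha=\bar f$.
\end{proof}

The height of a flat zone is more than Lipschitz in $\alpha$. The next result is close in spirit to Zaj\'\i\v cek's description of the singular sets of convex functions \cite{Zaj}. Step 2 of its proof is a special case of the mixing lemma of \cite{VesZaj}.

\begin{proposition}\label{prop:dc}
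Let $f\in L^\infty(\Om)$, let $I\subset(0,\infty)$ be a compact interval, and let $A\subset\Om$ have positive measure. If $u^\alpha$ equals a constant $c(\alpha)$ on $A$ for every $\alpha\in I$, then $c$ is DC on $I$.
\end{proposition}

\begin{proof}
\emph{Step 1.} By Proposition \ref{prop:std}(i) and (ii),
\[
m(\alpha,t):=\int_\Om\max\{u^\alpha-t,0\}=\max_E\Bigl\{\int_E(f-t)-\alpha P(E)\Bigr\}\,.
\]
Hence $m$ is jointly convex. Let $u^\alpha_*$ be the decreasing rearrangement of $u^\alpha$. For each $s\in[0,|\Om|]$, the function
\[
\alpha\mapsto\int_0^su_*^\alpha=\inf_{t\in\R}\{m(\alpha,t)+st\}
\]
is then convex on $(0,\infty)$. Divide $(0,|\Om|)$ into finitely many intervals of length at most $|A|/2$, and let $g_j(\alpha)$ be the mean of $u_*^\alpha$ on the $j$-th one. Each $g_j$ is a difference of convex functions on $(0,\infty)$. Since $u_*^\alpha=c(\alpha)$ on an interval of length $|A|$, for each $\alpha\in I$ there is $j$ with $c(\alpha)=g_j(\alpha)$.

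\emph{Step 2.} The functions $\min\{g_j,g_l\}$ are differences of convex functions too. So there is a convex $\phi$ on $(0,\infty)$ such that $\phi+\min\{g_j,g_l\}$ is convex for all $j,l$. By Lemma \ref{lem:cont}, $\psi:=\phi+c$ is Lipschitz on $I$. It remains to see that $\psi$ is convex.

Let $\alpha$ be an interior point of $I$. There are indices $j,l$ and a sequence $t_n\searrow0$ with $c(\alpha+t_n)=g_j(\alpha+t_n)$ and $c(\alpha-t_n)=g_l(\alpha-t_n)$. By continuity, $c(\alpha)=g_j(\alpha)=g_l(\alpha)$. The convexity of $\phi+\min\{g_j,g_l\}$ now gives
\[
\psi(\alpha+t_n)+\psi(\alpha-t_n)\ge2\psi(\alpha)\,.
\]
Therefore, if $\e>0$ and $\ell$ is affine, $\psi(\alpha)+\e\alpha^2-\ell(\alpha)$ has no interior local maximum. It follows that $\psi(\alpha)+\e\alpha^2$ lies below its chords, and we let $\e\to0$.
\end{proof}

Finally, a jump between two flat zones cannot be reversed. For $BV$ data this also follows from Theorem \ref{thm:jump}.

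\begin{proposition}\label{prop:sign}
Let $f\in L^\infty(\Om)$ and $i\in\{1,\dots,k\}$. If $u^\alpha-h\chi_{D_i}$ and $u^\beta-h'\chi_{D_i}$ are constant near $\Gamma_i$, where $h,h'\in\R$, then $hh'\ge0$.
\end{proposition}

\begin{proof}
Let $d$ be the signed distance from $\Gamma_i$, positive in $D_i$. For small $\delta>0$ set $C^\pm:=\{0<\pm d<\delta\}$. The function $\ell(t):=\Hn(\{d=t\})$ is smooth near $0$.

Suppose that $h>0$. Then some superlevel set $E$ of $u^\alpha$ agrees with $D_i$ near $\Gamma_i$. Testing \eqref{eq:EL} with the characteristic functions of $E\setminus C^+$ and $E\cup C^-$, and using $\int_E\kappa^\alpha=P(E)$, we find
\[
\int_{C^+}\kappa^\alpha\ge\ell(0)-\ell(\delta)\,,\qquad\int_{C^-}\kappa^\alpha\le\ell(-\delta)-\ell(0)\,.
\]
The right-hand sides differ by $O(\delta^2)$. Since $f=u^\alpha+\alpha\kappa^\alpha$, we obtain
\[
\int_{C^+}f-\int_{C^-}f\ge h\ell(0)\delta-O(\delta^2)>0
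\]
for all small $\delta$. If $h'<0$, the symmetric argument makes the same quantity negative.
\end{proof}

\section{Explicit solutions in the radial case}

We use the volume $s=\omega_N|x|^N$ as the radial variable, where $\omega_N$ is the volume of the unit ball. The perimeter of a ball of volume $s$ is
\[
\sigma(s):=N\omega_N^{1/N}s^{1-1/N}\,.
\]
Note that $s/\sigma(s)=|x|/N$ and $\sigma'(s)=(N-1)/|x|$.

\begin{definition}
A \emph{profile} on $[0,S]$ is a concave, nondecreasing, Lipschitz function $F$ with $F(0)=0$.
\end{definition}

A profile describes the peak $x\mapsto F'(\omega_N|x|^N)$. The next lemma computes what is left of this peak above a flat zone of height $c$.

\begin{lemma}\label{lem:peak}
Let $B=B_R(0)$ and $S=|B|$. Let $F$ be a profile on $[0,S]$, and let $\alpha>0$ and $c\in\R$ satisfy $|c|R\le N\alpha$. Suppose that
\[
\Phi:=\max_{0\le s\le S}\{F(s)-\alpha\sigma(s)-cs\}
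\]
is attained at $s_*<S$. Then there are $v\in BV(B)\cap L^\infty(B)$ and a Lipschitz field $z$ on $B$ such that, with $s=\omega_N|x|^N$,
\begin{itemize}
\item[(i)] $\dv z=v-F'(s)$, $|z|\le\alpha$ and $z\cdot Dv=\alpha|Dv|$;
\item[(ii)] $v=c$ for $s>s_*$, and $\int_B(v-c)=\Phi$;
\item[(iii)] $|z(x)|\le\bigl(F(S)+|c|s\bigr)/\sigma(s)$.
\end{itemize}
If $F$ is of class $C^1$, then $v$ is continuous.
\end{lemma}

\begin{proof}
On $[0,s_*]$ let $V$ be the least concave majorant of the restriction of $F-\alpha\sigma$ to this interval. On $[s_*,S]$ let $V(s):=\Phi+cs$. This line lies above $F-\alpha\sigma$ on $[0,S]$ and touches it at $s_*$. Hence $V$ is concave on $[0,S]$, with $V(0)=0$, $V'\ge c$ and $V\ge F-\alpha\sigma$.

Since $F$ is concave, $V\le F$ on $[0,s_*]$. Since $F$ is nondecreasing, it follows that $V\le F+|c|s$ on $[0,S]$. Thus $V$ is Lipschitz and
\begin{equation}\label{eq:tube}
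-\alpha\sigma\le V-F\le|c|s\le\alpha\sigma\,,\qquad|V-F|\le F+|c|s\,,
\end{equation}
where the last inequality uses $V\ge cs$. Define
\[
v(x):=V'(s)\,,\qquad z(x):=\frac{V(s)-F(s)}{\sigma(s)}\,\frac x{|x|}=\frac{V(s)-F(s)}{s}\,\frac xN\,.
\]
The field $z$ is Lipschitz and $\dv z=V'(s)-F'(s)$. The bounds on $z$ follow from \eqref{eq:tube}, and (ii) is immediate.

The function $v$ is bounded and nonincreasing in $|x|$, so $Dv=-\frac x{|x|}|Dv|$. Since $V$ is locally affine outside the contact set $\{V=F-\alpha\sigma\}$, the measure $Dv$ is concentrated where $z=-\alpha x/|x|$. This proves (i).

If $F$ is $C^1$, then at each contact point in $(0,S)$ the concave function $V$ is touched from below by a differentiable function. So $V$ is differentiable in $(0,S)$, hence $C^1$ there. Moreover, $V'$ has a finite limit at $0$. Therefore $v$ is continuous.
\end{proof}

We now prescribe $\Phi$ as a function of $\alpha$ and look for $F$. This is possible because $\sigma$ is strictly increasing, whereas for $N=1$ it would be constant.

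\begin{lemma}\label{lem:pair}
Let $0<a_0<b$. Let $\mathcal V$ be a finite dimensional subspace of $\mathcal D_b$ whose elements vanish on $[b,\infty)$, and let $\mathcal B\subset\mathcal V$ be bounded. For $\e>0$ set
\[
\tau:=\e^{N-1/2}\,,\qquad S:=\omega_N(\e/5)^N\,.
\]
There is a constant $C$ such that, for all small $\e$ and all $c,g\in\mathcal B$, there exist two $C^1$ profiles $F_+,F_-$ on $[0,S]$ with the following properties:
\begin{itemize}
\item[(i)] $F_\pm\le C\tau$, and $F_\pm$ is linear near $0$ and constant on $\{\sigma\ge C\tau\}$;
\item[(ii)] for every $\alpha\ge a_0$, the maximum
\[
\Phi_\pm(\alpha):=\max_{0\le s\le S}\{F_\pm(s)-\alpha\sigma(s)\mp c(\alpha)s\}
\]
is attained at a point where $\sigma\le C\tau$;
\item[(iii)] $\Phi_+(\alpha)-\Phi_-(\alpha)=\e^Ng(\alpha)$ for every $\alpha\ge a_0$.
\end{itemize}
If the elements of $\mathcal V$ are smooth, then $F_\pm$ can be taken smooth. If they are piecewise affine, then $F_\pm$ can be taken piecewise affine instead of $C^1$.
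\end{lemma}

\begin{proof}
\emph{Step 1.} Let $I:=[a_0/2,2b]$. Choose a Lipschitz, strictly convex $\phi$ on $I$ such that $\phi\ge2$, $\phi'\le-2$, and $\phi\pm g$ are convex for all $g\in\mathcal B$. To do so, write the elements of a basis of $\mathcal V$ as differences of Lipschitz convex functions, take a large multiple of the sum of all these convex functions, and add $\alpha^2$ and a suitable affine function. In the smooth case we take for $\phi$ a quadratic polynomial. In the piecewise affine case we take $\phi$ piecewise affine, and give up strict convexity. For $s\in[0,S]$ and $\alpha\in I$ define
\begin{gather*}
G_\pm(s,\alpha):=\tau\phi(\alpha)\pm\tfrac12\e^Ng(\alpha)\pm c(\alpha)s+\alpha\sigma(s)\,,\\
H_\pm(s):=\min_{\alpha\in I}G_\pm(s,\alpha)\,.
\end{gather*}

Let $\partial_\alpha$ denote the right derivative, and let $L:=\operatorname{Lip}(\phi)+1$. Both $\e^N$ and $S$ are $o(\tau)$. Hence, for small $\e$, the function $G_\pm(s,\cdot)-\tau\phi/2$ is convex, and
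\[
G_\pm\ge\tau\,,\qquad\sigma(s)-L\tau\le\partial_\alpha G_\pm(s,\alpha)\le\sigma(s)-\tau\,.
\]
Since $\sigma'\ge5(N-1)/\e$ on $(0,S]$, both $G_\pm$ and $\partial_\alpha G_\pm$ are strictly increasing in $s$. Moreover, $\tau=o(\sigma(S))$. So for every $\alpha\in[a_0/2,2b)$ there is a unique $s_\pm(\alpha)\in(0,S)$ with
\[
\partial_\alpha G_\pm(s_\pm(\alpha),\alpha)=0\,.
\]
It satisfies $\tau\le\sigma(s_\pm(\alpha))\le L\tau$. By convexity, $s_\pm$ is nonincreasing and $\alpha$ minimizes $G_\pm(s_\pm(\alpha),\cdot)$. Therefore
\begin{equation}\label{eq:legendre}
H_\pm(s)-\alpha\sigma(s)\mp c(\alpha)s\le\tau\phi(\alpha)\pm\tfrac12\e^Ng(\alpha)
\end{equation}
for all $s\in[0,S]$, with equality at $s=s_\pm(\alpha)$.

The functions $H_\pm$ are positive, strictly increasing and concave. Since $G_+=G_-$ for $\alpha\ge b$, we have $s_+(b)=s_-(b)=:s_0$. If $s\le s_0$, then $\partial_\alpha G_\pm(s,b)\le0$, so the minimum defining $H_\pm(s)$ is attained in $[b,2b]$. Hence $H_+=H_-$ on $[0,s_0]$.

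\emph{Step 2.} We construct profiles such that
\begin{equation}\label{eq:caps}
F_\pm\le H_\pm\,,\qquad F_\pm=H_\pm\ \text{ on }s_\pm([a_0,b])\,,\qquad F_+=F_-\ \text{ on }[0,s_0]\,.
\end{equation}
In the piecewise affine case the set $s_\pm([a_0,b])$ is finite. We let $F_\pm$ interpolate linearly the value $0$ at the origin and the values of $H_\pm$ on this set, and we keep it constant after $s_\pm(a_0)$.

In the other cases the minimizer of $G_\pm(s,\cdot)$ is unique, so $H_\pm$ is $C^1$ in $(0,S)$. In the smooth case the implicit function theorem shows that $s_\pm$ is smooth with $s_\pm'<0$, and hence $H_\pm$ is smooth near $[s_0,s_\pm(a_0)]$. Choose $t_0<s_0$ and $t_\pm>s_\pm(a_0)$ close to the endpoints of this interval, and consider the profile
\[
s\mapsto\min\Bigl\{\frac{H_\pm(t_0)}{t_0}\,s\,,\ H_\pm(s)\,,\ H_\pm(t_\pm)\Bigr\}\,.
\]
It has two corners, at $t_0$ and $t_\pm$. Near each corner we replace $\min\{y_1,y_2\}$ by $\frac12(y_1+y_2-\vartheta(y_1-y_2))$, where $\vartheta$ is smooth and convex, and $\vartheta(t)=|t|$ outside a very small interval around $0$. This expression is concave, nondecreasing in each variable and not larger than the minimum. Using the same $\vartheta$ for both signs, we obtain profiles with the required regularity that satisfy \eqref{eq:caps}.

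In all cases we may assume that $F_\pm$ is constant on $\{\sigma\ge2L\tau\}$. Then (i) follows from $F_\pm\le G_\pm(\cdot,b)=\tau\phi(b)+b\sigma$.

\emph{Step 3.} Let $\alpha\in[a_0,b]$. By \eqref{eq:legendre} and \eqref{eq:caps},
\[
\Phi_\pm(\alpha)=\tau\phi(\alpha)\pm\tfrac12\e^Ng(\alpha)\,,
\]
and the maximum is attained at $s_\pm(\alpha)$. In particular, $F_\pm-b\sigma$ is maximal at $s_0$.

Let now $\alpha>b$, so that $c(\alpha)=g(\alpha)=0$. Since $\sigma$ is increasing, the maximum of $F_\pm-b\sigma-(\alpha-b)\sigma$ is attained in $[0,s_0]$, where $F_+=F_-$. So $\Phi_+(\alpha)=\Phi_-(\alpha)$. This proves (ii) and (iii).
\end{proof}

\section{A method for prescribing the solution}

We first show that, in a region where a calibration has norm strictly less than $\alpha$, the Euler--Lagrange equation can be restored for all parameters by a single change of the datum.

\begin{proposition}\label{prop:freeze}
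Let $0<a_0<b$. Let $w^\alpha$ be given by \eqref{eq:w}, where $h_0,\dots,h_k\in\mathcal D_b$ vanish on $[b,\infty)$, and let
\[
\xi^\alpha=\sum_{l=1}^ng_l(\alpha)Z_l\,,\qquad g_l\in\mathcal D_b\,,\quad Z_l\in\mathcal X\,.
\]
Assume that, for every $\alpha\ge a_0$, the field $\xi^\alpha$ is an $\alpha$-calibration of $w^\alpha$ and $|\xi^\alpha|<\alpha$ in $\Om\setminus\Gamma$. Let $f_0$ be piecewise smooth, let $\eta>0$, and let $K_0$ be a compact subset of an open set $A\Subset\Om\setminus\Gamma$.

Then there are a compact set $K_1$ with $K_0\subset K_1\subset A$, a finite union of closed balls $K\subset K_1$ with $|K|<\eta$, a piecewise continuous $f$ and, for every $\alpha\ge a_0$, a function $v^\alpha$ with an $\alpha$-calibration $\hat\xi^\alpha$, such that
\begin{itemize}
\item[(i)] $v^\alpha-w^\alpha$ is continuous and vanishes outside $K$;
\item[(ii)] $f=f_0$ and $\hat\xi^\alpha=\xi^\alpha$ outside $K_1$;
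\item[(iii)] $\dv\hat\xi^\alpha=v^\alpha-f$ in $K_1$.
\end{itemize}
If all $h_i$ and $g_l$ are smooth, then $f$ can be taken piecewise smooth. If they are piecewise affine and $f_0$ is instead piecewise constant, the statement holds with $f$ piecewise constant, except for the continuity in (i).
\end{proposition}

\begin{proof}
The fields $\xi^\alpha$, $\alpha\ge a_0$, do not depend on $\alpha$ for $\alpha\ge b$. They are uniformly bounded and equicontinuous, and their divergences are uniformly bounded. By compactness there is $\delta_1>0$ such that
\begin{equation}\label{eq:gap}
|\xi^\alpha|\le\alpha-\delta_1\quad\text{in }\overline A\,,\quad\text{for all }\alpha\ge a_0\,.
\end{equation}
Let $K_1$ be the union of the closed cubes of a grid of side $\e$ that meet $K_0$. For small $\e$ we have $K_1\subset A$. Outside $K_1$ we change nothing. Fix one of the open cubes $Q$, with center $x_Q$. Below, the constants $C$ and the terms $o(1)$, as $\e\to0$, are uniform in $Q$ and in $\alpha\ge a_0$.

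\emph{Step 1. The datum and the solution.} Let $x_\pm:=x_Q\pm\frac\e4e_1$ and $B_\pm:=B_{\e/5}(x_\pm)$. Let $Q^*$ be the cube $Q$ with the two closed balls $\overline B_{\e/10}(x_\pm)$ removed. It is a translate of $\e$ times a fixed connected Lipschitz open set. Choose $\zeta\in C_c^\infty(B_+\cup B_-;[0,1])$ equal to $1$ on the removed balls, with $|\nabla\zeta|\le C/\e$. Choose also $\psi\in C_c^\infty(Q^*)$ with $\int\psi=1$ and $|\psi|\le C\e^{-N}$.

Let $c(\alpha)$ be the constant value of $w^\alpha$ in $Q$, and set
\[
g(\alpha):=\e^{-N}\int_Q\dv(\xi^\alpha-\xi^b)-c(\alpha)\,.
\]
The functions $c$ and $g$ lie in a bounded subset, independent of $Q$ and $\e$, of the span of the $h_i$ and the $g_l-g_l(b)$. Let $F_\pm$ be the profiles of Lemma \ref{lem:pair}. Let $f_\pm(x):=F_\pm'(\omega_N|x-x_\pm|^N)$ in $B_\pm$, and $f_\pm:=0$ elsewhere. In $Q$ we define
\begin{equation}\label{eq:f}
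f:=(1-\zeta)f_0+f_+-f_-+t\psi\,,
\end{equation}
where $t\in\R$ is chosen so that $\int_Qf=-\int_Q\dv\xi^b$. This function does not depend on $\alpha$. Since $\int f_\pm=F_\pm(S)\le C\tau$, we have $|t|\le C\tau$. In the piecewise constant case we replace, in \eqref{eq:f} only, $\zeta$ by $\chi_{B_+\cup B_-}$, and $\psi$ by the normalized characteristic function of $B_{\e/10}(x_Q)$.

Fix $\alpha\ge a_0$. For small $\e$, Lemma \ref{lem:peak} applies in $B_\pm$ with the profile $F_\pm$ and the height $\pm c(\alpha)$. Call $v_\pm$ and $z_\pm$ the resulting function and field, centered at $x_\pm$. Set $v^\alpha:=\pm v_\pm$ in $B_\pm$, and $v^\alpha:=c(\alpha)$ in the rest of $Q$. By Lemma \ref{lem:pair}(iii) we have $\int_Qv^\alpha=\e^N(c(\alpha)+g(\alpha))$, and hence
\begin{equation}\label{eq:balance}
\int_Q(v^\alpha-f)=\int_Q\dv\xi^\alpha\,.
\end{equation}
Define $\rho$ by $\rho^{N-1}=\e^{N-3/4}$, so that $\tau^{1/(N-1)}\ll\rho\ll\e$. By Lemmas \ref{lem:peak} and \ref{lem:pair}, both $f_\pm$ and $v_\pm\mp c(\alpha)$ have compact support in $B_\rho(x_\pm)$, and
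\begin{equation}\label{eq:zsmall}
|z_\pm|\le C(\tau\rho^{1-N}+\e)=o(1)\quad\text{in }B_\pm\setminus B_\rho(x_\pm)\,.
\end{equation}

\emph{Step 2. Diverting the field around the peak and the pit.} Let $\bar\xi:=\xi^\alpha(x_Q)$. Choose a smooth $\lambda:[0,\infty)\to[0,1]$ that vanishes on $[0,\rho]$, equals $1$ on $[\e/10,\infty)$, and satisfies
\[
r|\lambda'(r)|\le\frac{2}{\log(\e/(10\rho))}=o(1)\,.
\]
With $r=|x|$, set
\[
W(x):=\lambda(r)\bar\xi+\frac{r\lambda'(r)}{N-1}\Bigl(\bar\xi-\frac{(\bar\xi\cdot x)\,x}{r^2}\Bigr)\,.
\]
The field in parentheses is orthogonal to $x$ and has divergence $-(N-1)\bar\xi\cdot x/r^2$. Hence $\dv W=0$. Moreover, $|W|\le|\bar\xi|+o(1)$. Define
\[
\tilde\xi:=(1-\zeta)\xi^\alpha+\zeta\bigl(W(\cdot-x_\pm)\pm z_\pm\bigr)\quad\text{in }B_\pm\,,
\]
and $\tilde\xi:=\xi^\alpha$ in the rest of $Q$.

\emph{Step 3. Correcting the divergence.} Consider the error $R:=v^\alpha-f-\dv\tilde\xi$. It vanishes in the balls $B_{\e/10}(x_\pm)$, by Lemma \ref{lem:peak}(i). Since $\tilde\xi-\xi^\alpha$ has compact support in $Q$, \eqref{eq:balance} gives $\int_{Q^*}R=0$.

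In $Q^*$ we have $v^\alpha=c(\alpha)$ and $|f|\le C\e^{-1/2}$. In $Q^*\cap B_\pm$ we have
\[
\tilde\xi-\xi^\alpha=\zeta\,(\bar\xi-\xi^\alpha\pm z_\pm)\,.
\]
Here the field in parentheses is $o(1)$, by equicontinuity and \eqref{eq:zsmall}, and its divergence $c(\alpha)-\dv\xi^\alpha$ is bounded. Therefore $\e\|R\|_\infty=o(1)$. Theorem \ref{thm:bog} gives $y\in W^{1,2N}_0(Q^*;\R^N)$ with $\dv y=R$ and $\|y\|_\infty=o(1)$. We extend $y$ by zero and set $\hat\xi^\alpha:=\tilde\xi+y$ in $Q$. Then $\dv\hat\xi^\alpha=v^\alpha-f$ in $Q$.

\emph{Step 4. Conclusion.} In every cube we have $\hat\xi^\alpha-\xi^\alpha\in W^{1,2N}_0(Q;\R^N)$. So the resulting field on $\Om$ belongs to $\mathcal X$ and satisfies (ii) and (iii).

In $B_\rho(x_\pm)$ we have $\hat\xi^\alpha=\pm z_\pm$ and $v^\alpha=\pm v_\pm$, so the two calibration conditions hold there. In the rest of $Q$ the measure $Dv^\alpha$ vanishes, and \eqref{eq:gap} gives $|\hat\xi^\alpha|\le|\bar\xi|+o(1)\le\alpha$ for small $\e$. Nothing has changed near $\Gamma$. Hence $\hat\xi^\alpha$ is an $\alpha$-calibration of $v^\alpha$.

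Finally, let $K$ be the union of the balls $\overline B_\rho(x_\pm)$ over all cubes. Then $|K|\le C(\rho/\e)^N=o(1)$. The regularity statements follow from \eqref{eq:f} and from Lemmas \ref{lem:peak} and \ref{lem:pair}. All estimates are uniform in $\alpha\ge a_0$, so one small value of $\e$ serves for all parameters.
\end{proof}

It remains to construct the calibration near $\Gamma$ and near $\partial\Om$, and to control the solutions as $\alpha\to0$. Given signs $\gamma_1,\dots,\gamma_k\in\{-1,1\}$, the \emph{upper side} of $\Gamma_i$ is the side of $D_i$ if $\gamma_i=1$, and the opposite one if $\gamma_i=-1$. The other side is the \emph{lower side}. We say that the signs \emph{alternate} if there is a union $E$ of components of $\Om\setminus\Gamma$ that coincides, near each $\Gamma_i$, with the upper side.

\begin{theorem}\label{thm:construct}
Let $0<2a\le b$ and $\eta>0$. Let $h_0,\dots,h_k\in\mathcal D_b$ vanish on $[b/2,\infty)$ and be $O(\alpha)$ as $\alpha\to0$. Assume that $\gamma_ih_i\ge0$ for $i=1,\dots,k$, and define $w^\alpha$ by \eqref{eq:w}. Then there are a piecewise continuous $f$ with $J_f=\Gamma$ and a finite union of closed balls $K\subset\Om\setminus\Gamma$ with $|K|<\eta$, such that:
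\begin{itemize}
\item[(i)] for every $\alpha\ge a$, the function $u^\alpha-w^\alpha$ is continuous and vanishes outside $K$;
\item[(ii)] if the signs alternate, then for every $\alpha<a$ we have, near $\Gamma$, $u^\alpha\ge w^\alpha$ on the upper sides and $u^\alpha\le w^\alpha$ on the lower sides.
\end{itemize}
If the $h_i$ are smooth, then $f$ can be taken piecewise smooth. If they are piecewise affine, then there is also a piecewise constant $f$, with $J_f\supset\Gamma$, that satisfies (i) and (ii) except for the continuity in (i).
\end{theorem}

\begin{proof}
\emph{Step 1. The field near $\Gamma$.} Choose $\theta,\mu\in\mathcal D_b$ such that $\theta(\alpha)=\alpha$ for $\alpha\le b/2$ and
\[
0\le\theta(\alpha)\le\min\{\alpha,b\}\,,\qquad\min\{\alpha/a,1\}\le\mu(\alpha)\le\min\{2\alpha/a,1\}\,.
\]
We take them piecewise affine when we want $f$ to be piecewise constant, and smooth otherwise. Note that $\theta\le b\mu$, and that $|w^\alpha|\le\Lambda\mu(\alpha)$ for some constant $\Lambda>0$.

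Let $d$ be the signed distance from $\Gamma$, positive on the upper sides. It is smooth in a tubular neighborhood $\{|d|<\delta_0\}\Subset\Om$ of $\Gamma$. By solving linear ordinary differential equations along the normals, we find smooth functions $\varphi_0,\varphi_1$ there with
\[
\dv(\varphi_0\nabla d)=0\,,\qquad\dv(\varphi_1\nabla d)=1\,,\qquad\varphi_0=1\text{ and }\varphi_1=0\text{ on }\Gamma\,.
\]
After decreasing $\delta_0$, we have $\varphi_0>0$, $|\varphi_0-1|\le C_0|d|$ and $\frac12\le\varphi_1/d\le2$. Set $M:=\Lambda+2C_0b+2$, and choose $\delta>0$ with $2\delta<\delta_0$ and $16\delta(M+\Lambda)\le a$. Define
\[
n^\alpha:=\theta(\alpha)\varphi_0+\bigl(w^\alpha-\mu(\alpha)M\sgn d\bigr)\varphi_1\qquad\text{in }\{|d|\le2\delta\}\,.
\]
This function is Lipschitz, because $\varphi_1=0$ on $\Gamma$, and it equals $\theta(\alpha)$ on $\Gamma$. Moreover,
\begin{gather*}
n^\alpha\le\theta+C_0b\mu|d|-\tfrac12\mu(M-\Lambda)|d|=\theta-\mu|d|\,,\\
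n^\alpha\ge-2\mu(M+\Lambda)|d|\ge-\alpha/2\,.
\end{gather*}
So $|n^\alpha|<\alpha$ outside $\Gamma$.

\emph{Step 2. The field in $\Om$.} Theorem \ref{thm:bog} provides a field in $\mathcal X$ whose divergence equals $1$ near $\partial\Om$. It is continuous and vanishes on $\partial\Om$. Multiplying it by a cut-off function equal to $1$ near $\partial\Om$, we obtain $Z\in\mathcal X$ such that $\dv Z=1$ near $\partial\Om$, $Z=0$ in $\{|d|\le2\delta\}$, and $2\Lambda\|Z\|_\infty<a$. Since $w^\alpha=h_0(\alpha)$ near $\partial\Om$, we have $|h_0|\le\Lambda\mu$, and thus $|h_0(\alpha)Z|<\alpha$.

Let $\zeta_0\in C_c^\infty(\{|d|<2\delta\};[0,1])$ equal $1$ on $\{|d|\le\delta\}$, and set
\[
\xi^\alpha:=\zeta_0\,n^\alpha\nabla d+h_0(\alpha)Z\,,\qquad f_0:=M\zeta_0\sgn d\,.
\]
In the piecewise constant case we take $f_0:=M\chi_{\{|d|<\delta\}}\sgn d$ instead. The field $\xi^\alpha$ is a combination of fixed elements of $\mathcal X$ with coefficients $\theta,\mu,h_0,\dots,h_k$, and $|\xi^\alpha|<\alpha$ outside $\Gamma$. On $\Gamma$ it equals $\theta(\alpha)\nabla d$, and $\theta(\alpha)=\alpha$ whenever $w^\alpha\not\equiv0$. Since $\gamma_ih_i\ge0$, it is an $\alpha$-calibration of $w^\alpha$. Finally,
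\[
\dv\xi^\alpha=w^\alpha-\mu(\alpha)f_0
\]
in $\{|d|<\delta\}$ and near $\partial\Om$. Thus this identity holds outside a compact set $K_0\subset\Om\setminus\{|d|<\delta\}$ that does not depend on $\alpha$.

\emph{Step 3. Proof of (i).} Let $a_0:=\min\{a,\delta/(4N)\}$, and choose an open set $A$ with $K_0\subset A\Subset\Om\setminus\{|d|\le\delta/2\}$. Proposition \ref{prop:freeze} gives a datum $f$ with the required regularity, equal to $M\sgn d$ in $\{|d|\le\delta/2\}$. It also gives $K$, $K_1$, $v^\alpha$ and $\hat\xi^\alpha$, with
\begin{equation}\label{eq:almost}
\dv\hat\xi^\alpha=v^\alpha-f+(1-\mu(\alpha))f_0\,\chi_{\Om\setminus K_1}\qquad\text{for all }\alpha\ge a_0\,.
\end{equation}
For $\alpha\ge a$ we have $\mu(\alpha)=1$, so $u^\alpha=v^\alpha$ by Lemma \ref{lem:comp}.

\emph{Step 4. Proof of (ii).} Let $E$ be as in the definition of alternating signs. Then $f_0\ge0$ in $E$ and $f_0\le0$ in $\Om\setminus E$.

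Suppose first that $a_0\le\alpha<a$. Let $\underline v$ equal $v^\alpha$ in $E$ and a large negative constant in $\Om\setminus E$. On $\Gamma=\Om\cap\partial E$ the field $\hat\xi^\alpha=\alpha\nabla d$ points into $E$. Hence $\hat\xi^\alpha$ is an $\alpha$-calibration of $\underline v$. By \eqref{eq:almost}, $\dv\hat\xi^\alpha\ge\underline v-f$ in $E$. Lemma \ref{lem:comp} gives $u^\alpha\ge v^\alpha$ in $E$. Symmetrically, $u^\alpha\le v^\alpha$ in $\Om\setminus E$. Since $v^\alpha=w^\alpha$ near $\Gamma$, the claim follows.

Suppose now that $\alpha<a_0$. The set $\{0<d<\delta/2\}$, on which $f=M$, is a union of balls of radius $\delta/4$. Corollary \ref{cor:ball} gives there
\[
u^\alpha\ge M-4N\alpha/\delta\ge M-1\ge\Lambda\ge w^\alpha\,.
\]
The lower sides are treated in the same way.
\end{proof}

\section{The behavior of the edges and of the gray levels}

We can now prove the two characterizations.

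\begin{theorem}\label{thm:edges}
For sets $U_1,\dots,U_k\subset(0,\infty)$ the following are equivalent:
\begin{itemize}
\item[(i)] each $U_i$ is open, is bounded and contains an interval $(0,a)$ with $a>0$;
\item[(ii)] there is a piecewise smooth $f$ with $J_f=\Gamma$ such that
\[
J_{u^\alpha}=\bigcup_{i\,:\,\alpha\in U_i}\Gamma_i\qquad\text{for every }\alpha>0\,.
\]
\end{itemize}
If (i) holds and each $U_i$ has finitely many components, then there is also a piecewise constant $f$ such that
\begin{equation}\label{eq:along}
J_{u^\alpha}\cap\Gamma=\bigcup_{i\,:\,\alpha\in U_i}\Gamma_i\qquad\text{for every }\alpha>0\,.
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). Choose $0<2a\le b$ with $(0,a)\subset U_i\subset(0,b/2)$ for all $i$. Let $E$ be the set of points of $\Om\setminus\Gamma$ that belong to an odd number of the $D_i$. Since $\Gamma_i$ is connected and does not meet the other boundaries, $E$ coincides near $\Gamma_i$ with one of its two sides. Choose $\gamma_i$ so that this is the upper side. Then the signs alternate.

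Let $h_0:=0$. For $i\ge1$ choose $h_i\in C^\infty(\R)$ such that $\gamma_ih_i$ is positive on $U_i$ and zero elsewhere. Let $f$ be given by Theorem \ref{thm:construct}. For $\alpha\ge a$ we have $J_{u^\alpha}=J_{w^\alpha}$, which is the required set. For $\alpha<a$, the jump of $u^\alpha$ across $\Gamma_i$ is at least $|h_i(\alpha)|>0$, and $J_{u^\alpha}\subset\Gamma$ by Theorem \ref{thm:jump}. This proves (ii). For the last statement, use the piecewise affine functions $h_i:=\gamma_i\operatorname{dist}(\cdot,\R\setminus U_i)$.

Assume (ii). Then $\alpha\in U_i$ if and only if the two traces of $u^\alpha$ differ on a subset of $\Gamma_i$ of positive $\Hn$ measure. By Lemma \ref{lem:cont}, this condition is open in $\alpha$ and fails for large $\alpha$. Finally, near some point of $\Gamma_i$ we have $f\ge m_1$ on one side and $f\le m_2$ on the other, with $m_1>m_2$. Apply Corollary \ref{cor:ball} to the balls of a fixed small radius that are tangent to $\Gamma_i$ near this point. It follows that $\alpha\in U_i$ for all small $\alpha$.
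\end{proof}

The fidelity terms considered in \cite{Cri} can be reduced to the quadratic one, as long as only the sign of the solution matters. The weight $\lambda$ of that paper corresponds to $1/(p\alpha)$ below.

\begin{corollary}\label{cor:p}
Let $p\in(1,\infty)$, assume that the sets $\overline{D_i}$ are pairwise disjoint, and let $U_1,\dots,U_k$ satisfy condition (i) of Theorem \ref{thm:edges}. Then there is a piecewise continuous $\tilde f$ such that the solutions $\tilde u^\alpha$ of
\[
\min_{u\in BV(\Om)}\ \alpha|Du|(\Om)+\frac1p\|u-\tilde f\|^p_{L^p(\Om)}
\]
satisfy \eqref{eq:along}. If each $U_i$ has finitely many components, then $\tilde f$ can instead be taken piecewise constant.
\end{corollary}

\begin{proof}
Let $f$ be the datum of the previous proof. Now all $\gamma_i$ equal $1$, and $w^\alpha=0$ outside the sets $D_i$. Hence, near $\Gamma_i$, the following holds. If $\alpha\notin U_i$, then $u^\alpha=0$. If $\alpha\in U_i$, then $u^\alpha\ge h_i(\alpha)>0$ in $D_i$ and $u^\alpha\le0$ outside $D_i$.

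Let $\psi(t):=|t|^{p-1}\sgn t$ and $\tilde f:=\psi^{-1}(f)$. The sets $\{u^\alpha>t\}$ and $\{\tilde u^\alpha>\tilde t\}$ minimize $\alpha P(E)-\int_Eg$, with $g=f-t$ and $g=\psi(\tilde f-\tilde t)$ respectively. A strict inequality between two such functions $g$ implies the corresponding inclusion between minimizers (see \cite[Proposition 3.14 and Lemma 3.11]{Jal1} for these two facts).

The function $\tilde f$ is bounded, and $\psi$ is continuous and strictly increasing. So, given $t>0$, we have $\psi(\tilde f-\tilde t)>f-t$ for small $\tilde t>0$. Hence $\tilde u^\alpha$ has a positive lower bound on $\{u^\alpha>t\}$. Conversely, given $\tilde t>0$, we have $\psi(\tilde f-\tilde t)<f$. Hence $\tilde u^\alpha\le0$ on $\{u^\alpha\le0\}$. By symmetry, $\tilde u^\alpha\ge0$ on $\{u^\alpha\ge0\}$. Therefore $\tilde u^\alpha$ vanishes near $\Gamma_i$ if $\alpha\notin U_i$, and jumps across all of $\Gamma_i$ if $\alpha\in U_i$.
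\end{proof}

\begin{theorem}\label{thm:levels}
Let $I=[a,a_1]$ with $0<a<a_1$. Let $h_0,\dots,h_k:I\to\R$, and define $w^\alpha$ by \eqref{eq:w}. The following are equivalent:
\begin{itemize}
\item[(i)] $h_0,\dots,h_k$ are DC, and none of $h_1,\dots,h_k$ takes both a positive and a negative value;
\item[(ii)] there are $f\in L^\infty(\Om)$ and a compact set $K\subset\Om\setminus\Gamma$ such that $u^\alpha=w^\alpha$ in $\Om\setminus K$ for every $\alpha\in I$.
\end{itemize}
In this case $K$ can be taken of arbitrarily small measure, with $f$ piecewise continuous and $u^\alpha-w^\alpha$ continuous for $\alpha\in I$. If in addition the $h_i$ are piecewise affine, then (ii) also holds with $f$ piecewise constant and $K$ of arbitrarily small measure.
\end{theorem}

\begin{proof}
Assume (i). Extend each $h_i$ continuously to $[0,\infty)$, so that it is affine on $[0,a]$ and on $[a_1,2a_1]$, and vanishes at $0$ and on $[2a_1,\infty)$. Theorem \ref{thm:construct}, with $b=4a_1$, gives (ii) and the additional statements.

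Assume (ii). By Proposition \ref{prop:dc}, the value of $w^\alpha$ near $\partial\Om$ and its values on the two sides of each $\Gamma_i$ are DC functions of $\alpha$. So all the $h_i$ are DC. The sign condition is Proposition \ref{prop:sign}.
\end{proof}

\begin{corollary}\label{cor:movie}
Let $I\subset(0,\infty)$ be a compact interval, let $W\in C(\overline\Om\times I)$, and let $\eta>0$. There are a piecewise constant $f$ and a set $\Om'\subset\Om$ with $|\Om\setminus\Om'|<\eta$ such that
\[
\|u^\alpha-W(\cdot,\alpha)\|_{L^\infty(\Om')}\le\eta\qquad\text{for every }\alpha\in I\,.
\]
\end{corollary}

\begin{proof}
Take as $D_i$ finitely many balls compactly contained in $\Om$, with centers $x_i$ and disjoint closures, that cover $\Om$ up to a set of measure less than $\eta/2$. Choose them so small that $|W(x,\alpha)-W(x_i,\alpha)|\le\eta/2$ for $x\in D_i$ and $\alpha\in I$. Let $h_0:=\min W-\eta$, and choose piecewise affine $h_i$ with $|h_0+h_i-W(x_i,\cdot)|\le\eta/2$. These $h_i$ are positive. Apply Theorem \ref{thm:levels} with $|K|<\eta/2$, and set $\Om':=\bigcup_iD_i\setminus K$.
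\end{proof}

\medskip
\noindent\textbf{Example.} Let $\Om$ be a square, let $k=1$, and let $\Gamma$ be a circle. The choice $U_1=(0,1)\cup(2,3)$ gives, for each $p>1$, a piecewise constant image whose solution jumps across $\Gamma$ for $\alpha<1$, is constant near $\Gamma$ for $1\le\alpha\le2$, and jumps across $\Gamma$ again for $2<\alpha<3$.

Now let $p=2$ and $U_1=(0,3)\setminus\mathcal C$, where $\mathcal C\subset[1,2]$ is a Cantor set. We obtain an image that is smooth except for a jump across one circle, and whose solution $u^\alpha$ is continuous exactly for $\alpha\in\mathcal C\cup[3,\infty)$.

\section{The behavior of the edges near a continuous image}

This section uses a different mechanism. A faint edge drawn along a level set of $u^\beta$ is fully visible at the parameter $\beta$. It can be fully visible at another parameter $\alpha$ only if that level set gives equality in \eqref{eq:EL} for $\kappa^\alpha$ as well.

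\begin{lemma}\label{lem:faint}
Let $f\in BV(\Om)\cap L^\infty(\Om)$, and let $E$ be a superlevel set of $u^\beta[f]$ with $\int_E\kappa^\alpha[f]<P(E)$. For every small $\e>0$ there is $r>0$ such that
\[
\Hn\bigl(J_{u^{\beta'}[g]}\setminus J_{u^{\alpha'}[g]}\bigr)>0
\]
whenever $g\in BV(\Om)\cap L^\infty(\Om)$, $\|g-f-\e\chi_E\|_\infty<r$ and $|\alpha'-\alpha|+|\beta'-\beta|<r$.
\end{lemma}

\begin{proof}
Write $[v]$ for the inner trace minus the outer trace of $v$ on $\partial^*E$. Since
\[
\int_\Om\kappa^\beta(u^\beta+\e\chi_E)=|Du^\beta|(\Om)+\e P(E)\ge|D(u^\beta+\e\chi_E)|(\Om)\,,
\]
Proposition \ref{prop:std}(i) gives $u^\beta[f+\e\chi_E]=u^\beta+\e\chi_E$. The jump of this function on $\partial^*E$ is at least $\e$.

By Proposition \ref{prop:std}(iii) and Lemma \ref{lem:cont}, the solution depends continuously in $L^\infty$ on the parameter and on the datum. Set $u:=u^{\alpha'}[g]$, $\kappa:=\kappa^{\alpha'}[g]$ and $v:=u^{\beta'}[g]$. If we choose first $\e$ and then $r$ small, we get
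\begin{equation}\label{eq:defect}
\int_E\kappa<P(E)\,,\qquad[v]\ge\e/2\quad\Hn\text{-a.e. on }\partial^*E\,.
\end{equation}
Theorem \ref{thm:jump} applied to $v$ gives $[g]>0$. Applied to $u$, it then gives $[u]\ge0$.

Suppose that $[u]>0$ at $\Hn$-a.e. point of $\partial^*E$. By dominated convergence,
\[
|D(u-t\chi_E)|(\Om)=|Du|(\Om)-tP(E)+o(t)\qquad\text{as }t\searrow0\,.
\]
Testing \eqref{eq:EL} with $u-t\chi_E$ yields $\int_E\kappa\ge P(E)$, which contradicts \eqref{eq:defect}. So $[u]=0$ on a subset of $\partial^*E$ of positive measure. This subset lies in $J_v\setminus J_u$.
\end{proof}

We next verify the hypothesis of Lemma \ref{lem:faint} for a large class of data. For a polynomial $q$, let $H_q:=\dv(\nabla q/|\nabla q|)$ be the mean curvature of its level sets, and set
\[
T[q]:=|\nabla q|^5\bigl(\partial_1H_q\,\partial_2q-\partial_2H_q\,\partial_1q\bigr)\,.
\]
This expression is a homogeneous polynomial of degree six in the derivatives of $q$. For $q_*:=x_1^2+x_2$ one finds $T[q_*]=-24x_1$. At a point with $x_1\ne0$, the function $t\mapsto T[q+tq_*]$ is therefore a nonzero polynomial. It follows that the polynomials $q$ with $T[q]\not\equiv0$ are dense in $C(\overline\Om)$.

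\begin{lemma}\label{lem:rigid}
Let $N\le7$, and let $q$ be a polynomial with $T[q]\not\equiv0$. Let $f\in BV(\Om)\cap L^\infty(\Om)$ be such that $f-q$ is locally constant outside a relatively closed set $\Sigma\subset\Om$ with $\Hn(\Sigma)<\infty$. If $|Df|(\Sigma)<|Du^\beta|(\Om)$ and $\alpha\ne\beta$, then some superlevel set $E$ of $u^\beta$ satisfies $\int_E\kappa^\alpha<P(E)$.
\end{lemma}

\begin{proof}
Set $u:=u^\beta$, and suppose that no such set exists. Since $\kappa^\alpha$ has zero mean, the coarea formula gives $\int_\Om\kappa^\alpha u=|Du|(\Om)$. So $u$ gives equality in \eqref{eq:EL} for both $\kappa^\alpha$ and $\kappa^\beta$.

On $\Sigma$ the measure $Du$ reduces to its jump part. By Theorem \ref{thm:jump}, $|Du|(\Sigma)\le|Df|(\Sigma)$, and hence $Du\ne0$ in $\Om\setminus\Sigma$. In this open set $u$ and $u^\alpha$ are locally Lipschitz, by Theorem \ref{thm:reg}(ii), and $\nabla q\neq0$ almost everywhere. So we can choose an open set $O\Subset\Om\setminus\Sigma$ in which $u$ is not constant, and on which $q$ is one coordinate of a bi-Lipschitz smooth diffeomorphism onto a cube.

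\emph{Step 1.} We claim that $u$ is a function of $q$ in $O$. Let $\Psi\in C_c^\infty(O;\R^N)$. We test \eqref{eq:EL} with $u(x+t\Psi(x))$ and differentiate at $t=0$. For both $\kappa=\kappa^\alpha$ and $\kappa=\kappa^\beta$, we obtain
\begin{equation}\label{eq:inner}
\int_O\kappa\,\nabla u\cdot\Psi=-\int_O|\nabla u|\,\bigl(\dv\Psi-\nu\cdot D\Psi\,\nu\bigr)\,,
\end{equation}
where $\nu:=\nabla u/|\nabla u|$ on $O':=O\cap\{\nabla u\ne0\}$. Hence $\kappa^\alpha=\kappa^\beta$ in $O'$. The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree. Therefore
\[
(\beta-\alpha)\nabla q=\beta\nabla u^\alpha-\alpha\nabla u\qquad\text{in }O'\,.
\]
On the other hand,
\[
|D(u+u^\alpha)|(\Om)\ge\int_\Om\kappa^\alpha(u+u^\alpha)=|Du|(\Om)+|Du^\alpha|(\Om)\,,
\]
so $\nabla u^\alpha$ is a multiple of $\nabla u$ in $O'$. It follows that $\nabla u$ is a multiple of $\nabla q$ almost everywhere in $O$. Thus $u=\phi(q)$ in $O$, for a nonconstant Lipschitz function $\phi$.

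\emph{Step 2.} The function $|\phi'(q)|$ is constant on the level sets of $q$. By the coarea formula and the divergence theorem on these level sets, \eqref{eq:inner} becomes
\[
\kappa^\beta\phi'(q)=-|\phi'(q)|\,H_q\qquad\text{in }O\,.
\]
In $O$, the function $\kappa^\beta=(f-u)/\beta$ is a Lipschitz function of $q$. So $H_q$ agrees with a Lipschitz function of $q$ on a set of positive measure, and $\nabla H_q$ is a multiple of $\nabla q$ almost everywhere on that set. The polynomial $T[q]$ then vanishes on a set of positive measure, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:nowhere}
Let $2\le N\le7$. Let $f_*\in C(\overline\Om)$ and $\bar\alpha>0$ be such that $u^{\bar\alpha}[f_*]$ is not constant. For every $\eta>0$ there is $f\in BV(\Om)\cap L^\infty(\Om)$ with $\|f-f_*\|_\infty<\eta$ whose solutions satisfy
\[
\Hn(J_{u^\alpha}\setminus J_{u^\beta})>0\qquad\text{and}\qquad\Hn(J_{u^\beta}\setminus J_{u^\alpha})>0
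\]
for all $(\alpha,\beta)$ in an open dense subset of $(0,\bar\alpha)^2$. In particular, $\alpha\mapsto J_{u^\alpha}$ is monotone on no open subinterval of $(0,\bar\alpha)$.
\end{theorem}

\begin{proof}
Let $m:=\frac12|Du^{\bar\alpha}[f_*]|(\Om)>0$, and let $\mathcal U_0$ be the open ball of $L^\infty(\Om)$ with center $f_*$ and radius $\eta$. By Proposition \ref{prop:std}(iii) and (iv) and the lower semicontinuity of the total variation, after decreasing $\eta$ we have
\[
|Du^\beta[g]|(\Om)>m\qquad\text{for all }g\in\mathcal U_0\text{ and }\beta\le\bar\alpha\,.
\]
Choose a polynomial $q\in\mathcal U_0$ with $T[q]\not\equiv0$, and a dense sequence $(\alpha_n,\beta_n)_{n\ge1}$ in $(0,\bar\alpha)^2$ with $\alpha_n\ne\beta_n$.

Starting from $f_0:=q$, we construct open balls $\mathcal U_n\subset L^\infty(\Om)$ and functions $f_n=f_{n-1}+\e_n\chi_{E_n}\in\mathcal U_n$ such that
\[
\overline{\mathcal U_n}\subset\mathcal U_{n-1}\,,\qquad\Hn(\Om\cap\partial E_n)<\infty\,,\qquad0<\e_n(1+P(E_n))<2^{-n}m\,.
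\]
Suppose that $f_{n-1}$ has been defined, and let $\Sigma:=\Om\cap\bigcup_{j<n}\partial E_j$. Then $|Df_{n-1}|(\Sigma)<m$. Lemma \ref{lem:rigid}, with the parameters $(\alpha_n,\beta_n)$, provides a superlevel set $E_n$ of $u^{\beta_n}[f_{n-1}]$ to which Lemma \ref{lem:faint} applies. We use the representative given by Theorem \ref{thm:reg}(i). We choose first $\e_n$ small, and then a small ball $\mathcal U_n$ centered at $f_n$. In this way the displayed conditions hold, and there is an open neighborhood $O_n\subset(0,\bar\alpha)^2$ of $(\alpha_n,\beta_n)$ such that
\[
\Hn\bigl(J_{u^{\beta}[g]}\setminus J_{u^{\alpha}[g]}\bigr)>0\qquad\text{for all }g\in\mathcal U_n\cap BV(\Om)\text{ and }(\alpha,\beta)\in O_n\,.
\]

The sequence $f_n$ converges in $L^\infty$ and in $BV$ to a function $f$ that belongs to every $\mathcal U_n$. The set $\bigcup_nO_n$ is open and dense in $(0,\bar\alpha)^2$. So is its intersection with its reflection across the diagonal, and on this intersection both inequalities hold.
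\end{proof}

\begin{remark}
Every nonconstant $f_*\in C(\overline\Om)$ satisfies the hypothesis of Theorem \ref{thm:nowhere} for small $\bar\alpha$, since $u^\alpha[f_*]\to f_*$ in $L^2$ as $\alpha\to0$. The restriction $N\le7$ enters only through Theorem \ref{thm:reg}(ii); see \cite{Por} for Lipschitz estimates in every dimension. The results of Section 6 hold for all $N\ge2$.
\end{remark}

\begin{remark}
In Theorem \ref{thm:edges} each hypersurface $\Gamma_i$ appears and disappears as a whole. We do not know which families $(J_{u^\alpha})_{\alpha>0}$ can occur when the visible part of a single edge is also allowed to move with $\alpha$.
\end{remark}

\end{document}
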